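\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rR}{r_{\mathcal R}}
\newcommand{\RV}{\mathcal{RV}}

\title{\bf How Far Can Advice Move Representation\\ in a Meritocratic Contest?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celis, Huang, Sohoni, and Vishnoi study a contest in which one group's perceived value of being selected is scaled by a factor $\rho\le 1$. In their equilibrium, competition amplifies this bias: in a selective contest, a value of $\rho$ close to $1$ can exclude the group entirely. We ask how far this outcome can be changed by private advice that alters neither valuations nor the selection rule, and that rational candidates choose to follow. We consider large contests without initial abilities. For thin-tailed valuations and an advisor who observes them, we determine all attainable joint laws of the cutoff and the group's share of seats, in the limit of high selectivity. The attainable representation ratios form exactly the interval $[0,\rho]$. Advice can therefore raise the ratio from $0$ to $\rho$ and no further, and it can almost exclude a group that suffers no bias at all. Our constructions are exact equilibria of finite contests. In contrast, for bounded regular densities, advice that is independent of valuations leaves the large-population selection unchanged.
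\end{abstract}

\section{Introduction}

Candidates for selective schools and jobs decide how hard to compete before they know where the bar will fall. Celis, Huang, Sohoni, and Vishnoi \cite{CHSV} model this decision as a contest in which $n$ agents exert costly effort for $cn$ seats. A disadvantaged group, forming an $\alpha$-fraction of the population, has its valuations scaled by $\rho\le1$. They identify a threshold equilibrium for large $n$ and compute its representation ratio $\rR$, which compares the selection rates of the two groups.

That ratio can be far below $\rho$. With uniform valuations it is zero whenever $\rho\le 1-c/(1-\alpha)$. At $c=0.1$ and $\alpha=0.5$, the 80\% rule $\rR\ge0.8$ requires $\rho\approx0.976$ or more. The remedies proposed in \cite{CHSV} change the payoffs, the number of seats, or the selection rule.

One motivation of \cite{CHSV} is personalized algorithmic guidance, which is modeled through its effect on perceived value. But a tool consulted by many candidates can also coordinate them. It can tell one candidate that the bar will be low this year and leave another uncertain, without misleading either. This leads to our question: \emph{with the bias, the number of seats, and the selection rule fixed, how far can advice alone move representation?}

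\smallskip\noindent
{\bf Our contributions.}
We take initial abilities to be zero, as in the main analysis of metrics in \cite{CHSV}. The standing regularity assumptions are in Section~\ref{sec:model}.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{A characterization.} Suppose that the advisor observes valuations and that they are thin-tailed, for example bounded, Gaussian-tailed, or exponential. As $n\to\infty$ and then $c\to0$, we determine every attainable joint law of the cutoff and the disadvantaged group's share of seats (Theorem~\ref{thm:main}).

\item \textbf{Tight bounds on the metrics.} In this limit, the attainable values of $\rR$ are exactly $[0,\rho]$ (Corollary~\ref{cor:metrics}). Without advice the limit is $0$ for every $\rho<1$. With advice, the 80\% rule can be met if $\rho>0.8$ and cannot be met if $\rho<0.8$. For bounded valuations we also find the exact trade-off between seat share and revenue.

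\item \textbf{Fixed selectivity.} For uniform valuations and large $n$, advice removes the exclusion threshold. At the default parameters of \cite{CHSV} it raises $\rR$ from $0$ to more than $1/2$. With no bias, the smallest attainable seat share is $\Theta(c)$ (Proposition~\ref{prop:uniform}).

\item \textbf{The role of personal data.} If the density is bounded and the messages are independent of valuations, every equilibrium asymptotically selects the same agents as the threshold equilibrium. If the density is nonincreasing on $[0,\infty)$, an advisor who must ask agents for their valuations cannot change the limiting expected seat shares (Theorem~\ref{thm:blind}).
\end{enumerate}

Our results do not contradict \cite{CHSV}, which concerns Nash equilibria. They show that its predicted selection survives arbitrary correlation of strategies, but not advice based on observed valuations.

\section{Related work}

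{\em Large contests and fair selection.}
Olszewski and Siegel \cite{OS} show that equilibria of large contests approximate the assortative allocation. Contests with groups are studied in \cite{CHSV,EGG,EGL}. None of these models has an advisor.

\smallskip\noindent
{\em Correlation in auctions.}
The closest work on all-pay auctions is by Pavlov \cite{Pavlov}, who considers one prize. With two bidders and no reserve price, he shows that correlated and communication equilibria are payoff equivalent to Nash equilibrium. With three or more symmetric bidders, correlation can raise their payoffs. Ahunbay and Bichler \cite{AB} prove uniqueness of Bayesian coarse correlated equilibrium in symmetric single-prize all-pay auctions, within a class of symmetric monotone strategies. Feldman, Lucier, and Nisan \cite{FLN} show that every correlated equilibrium of a complete-information first-price auction is efficient. By contrast, we construct correlated equilibria of complete-information all-pay contests in which almost all seats go to agents who would lose in the efficient allocation. We know of no earlier characterization of this kind for many prizes.

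\smallskip\noindent
{\em Information design.}
Our solution concept is Bayes correlated equilibrium \cite{BM}, with agents knowing their own valuations. Disclosure in two-player all-pay contests is studied in \cite{Chen,KZZ}. We borrow three ideas. Raising every low recommendation to a fixed level is a deviation used in \cite{FLN} and by Bergemann, Brooks, and Morris \cite{BBM}. Pooling bad news with good news is the basic device of Bayesian persuasion \cite{KG}. One component of our construction is the two-player all-pay equilibrium of Hillman and Riley \cite{HR}.

\section{Model and metrics}\label{sec:model}

There are $n$ agents and $k=cn$ seats. The groups $G_1$ and $G_2$ have sizes $(1-\alpha)n$ and $\alpha n$. We take $c,\alpha\in(0,1)$ rational with $c<1-\alpha$, and let $n$ range over values making these sizes integers. Valuations are independent, with density $p_\ell$ and CDF $F_\ell$ in $G_\ell$, where $F_2(v)=F_1(v/\rho)$ and $\rho\in(0,1]$. We assume that $p_1$ is \emph{regular}: its support is an interval in $[0,\infty)$, and it is positive and continuous in the interior.

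Agent $i$ exerts effort $e_i\ge0$. The set $S$ of the $k$ agents with the highest efforts is selected, with ties broken at random. The payoff of $i$ is $v_i\I[i\in S]-e_i$. Let $t$ be the unique solution of
\begin{equation}\label{eq:t}
(1-\alpha)F_1(t)+\alpha F_2(t)=1-c .
\end{equation}
In the limiting equilibrium of \cite{CHSV}, agents with $v_i\ge t$ exert effort $t$ and the others exert none.

\begin{definition}[\bf Advised equilibrium]
An advisor draws private messages $\xi_1,\dots,\xi_n$ by a publicly known rule, which may depend on all valuations and group labels. Agent $i$ chooses $e_i$ as a function of $(v_i,\xi_i)$. The rule and these policies form an \emph{advised equilibrium} if, almost surely, each $e_i$ maximizes the expected payoff of $i$ given $(v_i,\xi_i)$. The advisor is \emph{blind} if the message vector is independent of the valuation vector.
\end{definition}

\noindent
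The advisor makes no payments and has no role in selection. Nash equilibria, pure or mixed, correspond to a blind advisor with independent messages.

\smallskip\noindent
{\bf Metrics.}
The \emph{cutoff} $T$ is the $k$-th highest effort. The \emph{seat share} of $G_2$ is $\Pi=|S\cap G_2|/k$, and $\sigma=\E[\Pi]$. The representation ratio of \cite{CHSV} can be written as
\[
\rR=\E[\psi(\Pi)],\qquad
\psi(y)=\min\left\{\frac{(1-\alpha)y}{\alpha(1-y)},\ \frac{\alpha(1-y)}{(1-\alpha)y}\right\}.
\]
The function $\psi:[0,1]\to[0,1]$ is continuous, with $\psi(0)=\psi(1)=0$ and $\psi(\alpha)=1$. The revenue $\RV$ is the expected average effort of the selected agents.

\smallskip\noindent
{\bf Thin tails.}
Let $Q(y)=F_1^{-1}(1-y)$. We call $p_1$ \emph{thin-tailed} if $Q(\lambda y)/Q(y)\to1$ as $y\to0$, for every $\lambda>0$. This holds for every bounded support, and hence for the uniform and truncated normal densities of \cite{CHSV}. It also holds for Gaussian, exponential, and log-normal tails. It fails for Pareto tails.

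\section{Theoretical results: advised equilibria for large $n$}\label{sec:results}

The \emph{outcome} of an equilibrium is the law of $(T/t,\Pi)$. Two laws on $\mathbb R^2$ are \emph{$\eps$-close} if they have a coupling in which, with probability at least $1-\eps$, both coordinates differ by at most $\eps$. Let $\mathcal L_\rho$ be the set of laws of pairs $(X,Y)\in[0,1]^2$ such that
\begin{equation}\label{eq:L}
\Pr[X\le b]\le b\ \text{ for all } b\in[0,1],\qquad\text{and}\qquad \Pr[X>\rho,\ Y>0]=0 .
\end{equation}

\begin{theorem}[\bf Attainable outcomes]\label{thm:main}
Let $p_1$ be thin-tailed, and fix $\rho$, $\alpha$, and $\eps>0$. There is $c_0>0$ such that the following hold for every $c\le c_0$ and all sufficiently large $n$.
\begin{enumerate}[itemsep=1pt]
\item The outcome of every advised equilibrium is $\eps$-close to a law in $\mathcal L_\rho$.
\item Every law in $\mathcal L_\rho$ is $\eps$-close to the outcome of an advised equilibrium in which all selected agents exert effort exactly $T$.
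\end{enumerate}
\end{theorem}

\begin{corollary}[\bf Attainable metrics]\label{cor:metrics}
Let $p_1$ be thin-tailed, and let $n\to\infty$ and then $c\to0$. The set of values of $\rR$ over all advised equilibria converges in Hausdorff distance to $[0,\rho]$, and so does the set of values of $\sigma$. If valuations are bounded, the set of pairs $(\sigma,\RV/t)$ converges to
\[
\bigl\{(x,y):\ 0\le x\le\rho,\ \ \tfrac12\le y\le 1-(1-\rho)x\bigr\}.
\]
\end{corollary}

\noindent
For bounded valuations, the upper edge of this region also bounds every selection rule with voluntary participation, including quotas. Indeed, total expected effort cannot exceed the total expected valuation of the selected agents. So for seat shares up to $\rho$, advice asymptotically earns as much revenue as any change in the rules.

\begin{theorem}[\bf Advisors who do not observe valuations]\label{thm:blind}
Fix $\rho$, $\alpha$, and $c$, and consider a sequence of advised equilibria with $n\to\infty$.
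\begin{enumerate}[itemsep=1pt]
\item If $p_1$ is bounded and the advisors are blind, then $\E\,\bigl|S\,\triangle\,\{i:v_i>t\}\bigr|=o(n)$.
\item Suppose that $p_1$ is nonincreasing on $[0,\infty)$, that the advisors learn valuations only from private reports, and that truthful reporting is optimal. Then $\sigma\to\alpha(1-F_2(t))/c$, its value without advice.
\end{enumerate}
\end{theorem}

\smallskip\noindent
{\bf Key ideas in the proof of Theorem~\ref{thm:main}.}
In a selective contest, many more than $k$ agents have valuations close to $t$. If the cutoff fell below $bt$ with probability noticeably larger than $b$, most of them would gain by exerting effort $bt$. Also, almost no member of $G_2$ can afford a cutoff much above $\rho t$. These observations give the two conditions in \eqref{eq:L}.

The converse faces two obstacles. First, the strongest agents can secure a positive payoff, so they will not follow advice to stay out. We instead recommend small efforts to them. These efforts succeed just often enough, because the cutoff is occasionally very low. Second, if exactly $k$ agents are told the cutoff, each wants to exert less. To deter this, one agent must exert an effort that is certain to lose, without knowing it. We pool his recommendation with winning recommendations from a rarely played auxiliary equilibrium.

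\section{Analysis: uniform densities at fixed selectivity}\label{sec:analysis}

For uniform valuations, the equilibrium of \cite{CHSV} has $\rR=0$ when $\rho\le\rho_c:=1-c/(1-\alpha)$. This includes their default parameters $(\rho,c,\alpha)=(0.8,0.1,0.5)$. When $\rho=1$, it has $\sigma=\alpha$.

\begin{proposition}[\bf Uniform densities]\label{prop:uniform}
Let $p_1$ be uniform on $[0,1]$. The following hold for all sufficiently large $n$.
\begin{enumerate}[itemsep=1pt]
\item If $\rho<\rho_c$, some advised equilibrium has $\rR\ge r_0$, where $r_0=r_0(\rho,c,\alpha)>0$.
\item If $(\rho,c,\alpha)=(0.8,0.1,0.5)$, some advised equilibrium has $\rR>1/2$.
\item If $\rho=1$, every advised equilibrium has $\sigma\ge\alpha c/3$, and some advised equilibrium has $\sigma\le C_\alpha c$, where $C_\alpha$ depends only on $\alpha$.
\end{enumerate}
\end{proposition}

\noindent
The proofs of Corollary~\ref{cor:metrics} and Proposition~\ref{prop:uniform} are in Section~\ref{sec:omitted}.

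\section{Proof of Theorem~\ref{thm:main}: attainable outcomes}

Section~\ref{sec:nec} proves Part 1. Section~\ref{sec:exact} reduces the construction of exact equilibria to two inequalities per agent. Section~\ref{sec:swap} gives a scheme satisfying them, and Section~\ref{sec:complete} proves Part 2.

\subsection{Constraints on every advised equilibrium}\label{sec:nec}

\begin{lemma}[\bf Order statistics]\label{lem:order}
Let $p_1$ be thin-tailed and $\lambda,\zeta>0$. Then $Q(\lambda c)/t\to1$ as $c\to0$. For every sufficiently small $c$, the following holds with probability tending to $1$ as $n\to\infty$. The $\lceil\lambda k\rceil$-th highest valuation is within $\zeta t$ of $t$ in $G_1$ and in the whole population, and within $\zeta t$ of $\rho t$ in $G_2$.
\end{lemma}

\begin{proof}
Since $F_1\le F_2\le1$, Equation~\eqref{eq:t} gives $Q(c/(1-\alpha))\le t\le Q(c)$. The first claim follows from thin tails. By the law of large numbers, the two within-group order statistics converge to $Q(\lambda c/(1-\alpha))$ and $\rho Q(\lambda c/\alpha)$. The population order statistic is at least that of $G_1$. It is at most the larger of the two within-group order statistics of rank $\lceil\lambda k/2\rceil$.
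\end{proof}

Let $N_b$ be the number of agents with valuation at least $b$, and let $\eps_n(b)=\Pr[N_b\ge k]$. For $b>t$ we have $\eps_n(b)\to0$.

\begin{lemma}[\bf Three deviations]\label{lem:dev}
In every advised equilibrium, for every agent $i$ and constant $b\ge0$, almost surely:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $e_i\le v_i$;
\item $v_i\Pr[i\notin S,\ T\le b\mid v_i]\le b$;
\item the expected payoff of $i$ given $v_i$ is at least $(1-\eps_n(b))v_i-b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Zero effort has nonnegative payoff, which gives (a). For (b), take $b'>b$ and replace $e_i$ by $\max\{e_i,b'\}$. This costs at most $b'$, never loses a seat, and gains one whenever $i\notin S$ and $T\le b$. Now let $b'\downarrow b$. For (c), note that by (a), effort $b$ wins unless $k$ other agents have valuations at least $b$. That event is independent of $v_i$ and has probability at most $\eps_n(b)$.
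\end{proof}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:main}]
Let $\zeta=\eps/4$, $\lambda=4/((1-\alpha)\zeta)$, $u=Q(\lambda c)$, and $M=\E N_u\ge4k/\zeta$. At least $N_u-k$ agents with valuation at least $u$ are rejected. Summing Lemma~\ref{lem:dev}(b) over agents with $v_i\ge u$ gives
\[
\E\bigl[(N_u-k)\,\I[T\le bt]\bigr]\le Mbt/u .
\]
Since $\E|N_u-M|\le\sqrt M$, we obtain $\Pr[T\le bt]\le bt/u+(k+\sqrt M)/M$. By Lemma~\ref{lem:order}, for small $c$ and large $n$,
\begin{equation}\label{eq:dom}
\Pr[T/t\le b]\le b+\zeta\qquad\text{for all } b\ge0 .
\end{equation}
By Lemma~\ref{lem:dev}(a), every selected agent has valuation at least $T$. So Lemma~\ref{lem:order} also gives
\begin{equation}\label{eq:afford}
\Pr[T/t>1+\zeta]\le\zeta,\qquad \Pr[T/t>\rho+\zeta,\ \Pi>\zeta]\le\zeta .
\end{equation}

On an enlarged probability space, write $T/t=q(U)$, where $q$ is the quantile function of $T/t$ and $U$ is uniform on $[0,1]$. By \eqref{eq:dom}, $U\le T/t+\zeta$. Set
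\[
X=\min\{1,\max\{T/t-\zeta,\,U\}\},\qquad Y=\Pi\,\I[X\le\rho].
\]
Since $X\ge U$, the law of $(X,Y)$ is in $\mathcal L_\rho$. Outside the two events in \eqref{eq:afford} and the event $\rho<U\le\rho+2\zeta$, we have $|X-T/t|\le\zeta$ and $|Y-\Pi|\le\zeta$. These three events have total probability at most $4\zeta=\eps$.
\end{proof}

\subsection{From plans to exact equilibria}\label{sec:exact}

Our advisor announces the valuation profile. It then sends private recommendations drawn from a correlated equilibrium of the resulting complete-information contest. Any such scheme is an advised equilibrium. The announcement can be omitted, since withholding it only averages the incentive constraints.

Fix a profile of distinct positive valuations. Relabel the agents so that $v_1>\dots>v_n$, and let $\tau=v_{k+1}$. In Sections~\ref{sec:exact} and~\ref{sec:swap} we measure valuations and efforts in units of $\tau$, so that $v_{k+1}=1$. Given a positive integer $d<k-1$, we assign four roles:
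\[
\underbrace{1,\dots,k-d-1}_{\text{insiders } I},\qquad
\underbrace{k-d,\dots,k-1}_{\text{decoys}},\qquad
\underbrace{k,\ k+1}_{\text{duelists}},\qquad
\underbrace{k+2,\dots,n}_{\text{outsiders } O}.
\]

\begin{definition}[\bf Plan]
A \emph{$\beta$-plan} consists of a random $T\in[\beta,1]$ with density at most $1/\beta$, and random efforts $e_i\in[0,T]$ for $i\in I\cup O$. Exactly $|I|$ of these efforts must equal $T$. For each $i\in I\cup O$ and almost every realization $s$ of $e_i$, we require
\begin{align}
v_i\Pr[T=s\mid e_i=s]&\ge s, \tag{P1}\\
v_i\Pr[s<T\le b\mid e_i=s]&\le b-s\qquad\text{for all } b>s. \tag{P2}
\end{align}
\end{definition}

\noindent
Both conditions hold for any recommendation $s\le v_i$ that reveals $T=s$.

\begin{lemma}[\bf Exact implementation]\label{lem:exact}
Let $\beta,\gamma\in(0,1)$ and $d=\lceil4/(\gamma\beta^3)\rceil$, and suppose that $v_{k-d}\le2$. For every $\beta$-plan there is a correlated equilibrium in which, with probability $1-\gamma$, the cutoff and the efforts of $I\cup O$ are drawn from the plan. In this equilibrium, almost surely, exactly $k$ agents exert the highest effort.
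\end{lemma}

\begin{proof}
Let $w=v_k>1$. The advisor runs one of two rounds.

\smallskip\noindent
{\em Duel round (probability $\gamma$).} Agent $k$ draws an effort uniformly from $[0,1]$. Independently, agent $k+1$ does the same with probability $1/w$, and otherwise exerts $0$. Agents $1,\dots,k-1$ exert the larger of these two efforts. Outsiders exert $0$.

\smallskip\noindent
{\em Plan round (probability $1-\gamma$).} Insiders and outsiders follow the plan. Independently, one decoy is chosen uniformly to be \emph{active}. He exerts $T\sqrt V$, where $V$ is an independent uniform variable on $[0,1]$. The other decoys and both duelists exert $T$. Thus $|I|+(d-1)+2=k$ agents exert $T$, and everyone else exerts less.

\smallskip
Each agent is told his own effort. Everyone except the decoys is also told which round is being run. We check that no agent gains by deviating.

\smallskip\noindent
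{\em Non-decoys in the duel round.} For either duelist, the $k$-th highest opposing effort is that of the other duelist, which is independent of his own recommendation. Every effort in $(0,1]$ therefore gives agent $k$ the payoff $w-1$, and every effort in $[0,1]$ gives agent $k+1$ the payoff $0$. No other effort does better. An outsider who exerts $b$ wins with probability at most $b$, so he cannot gain.

For $i<k$, the recommendation $s$ has density
\[
h(s)=1+\frac{2s-1}{w},\qquad\text{and}\qquad s\le h(s)\le1+s .
\]
He wins for sure, so raising his effort does not help. If he lowers it to $b$, he loses whenever the smaller duel effort exceeds $b$. The larger and smaller duel efforts have joint density $2/w$ where both are positive. Since $v_i\ge w$, his gain, weighted by the density of $s$, is at most
\begin{equation}\label{eq:slack}
(s-b)h(s)-v_i\,\frac{2(s-b)}{w}\le-(s-b)(1-s)\le0 .
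\end{equation}
In particular, the duel round alone is a correlated equilibrium for every profile.

\smallskip\noindent
{\em Non-decoys in the plan round.} The duelists learn $T\le 1$, so they also satisfy (P1) and (P2). An agent who raises his effort from $s$ to $b$ gains a seat only if $s<T\le b$. By (P2), this is unprofitable. Suppose instead that he lowers it to $b<s$. Given $T=s$, the active decoy overtakes him with probability $1-b^2/s^2\ge(s-b)/s$. By (P1), his expected loss is at least the saving $s-b$.

\smallskip\noindent
{\em Decoys.} A decoy who is told $s$ may be in the duel round, inactive, or active. He wins in the first two cases and loses in the third. The joint density of being active, being told $s$, and facing the cutoff $y\in(s,1]$ vanishes for $y<\beta$. Otherwise it is at most
\[
\frac1d\cdot\frac1\beta\cdot\frac{2s}{y^2}\le\frac{2s}{d\beta^3}\le\frac{\gamma s}{2}.
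\]
Raising his effort to $b$ helps only if he is active. Counting the extra cost only in the duel round, his weighted gain is at most
\[
v_i\,\frac{\gamma s}{2}(b-s)-\gamma h(s)(b-s)\le0,
\]
because $v_i\le2$ and $h(s)\ge s$. Lowering his effort to $b$ gains nothing when he is inactive, by the previous paragraph. By \eqref{eq:slack}, the other two cases contribute at most
\[
(s-b)\,\frac{\gamma s(1-s)}{2}-\gamma(s-b)(1-s)\le0 .\qedhere
\]
\end{proof}

\subsection{A plan that replaces the insiders}\label{sec:swap}

Fix $\eta\in(0,1/12]$, and put $\delta=e^{-8}\eta$ and $\omega=1-\eta-\delta$.

\begin{lemma}[\bf Replacement]\label{lem:swap}
Let $J$ be a set of insiders with valuations at most $1+\delta$. Let $Z\in[\eta,1-\delta]$ be a random variable with density at most $1/\delta$ such that
\begin{equation}\label{eq:Z}
\omega\Pr[Z\le b]\le b-\eta\qquad\text{for all } b\ge\eta .
\end{equation}
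Let $B$ be a random set of $|J|$ outsiders, all with valuations at least $Z$. Suppose that, for each outsider $i$, the probability $\pi_i=\Pr[i\in B]$ satisfies one of the following:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\pi_i\le\eta/2$;
\item $\pi_i\le1/2$, and the event $i\in B$ is independent of $Z$.
\end{enumerate}
Then there is a $\delta$-plan that, with probability $\omega$, draws $(Z,B)$, sets $T=Z$, and assigns effort $T$ exactly to $(I\setminus J)\cup B$.
\end{lemma}

\begin{proof}
The plan has three phases. Agents who are not mentioned exert $0$.
\begin{itemize}[itemsep=1pt]
\item \emph{Low}, with probability $(\eta-\delta)/2$. Here $T$ is uniform on $[\delta,\eta]$, and all insiders exert $T$.
\item \emph{Main}, with probability $\omega$. Here $T=Z$, and the agents in $(I\setminus J)\cup B$ exert $T$. Each agent in $J$ exerts an independent effort with density $1/(8s)$ on $[\delta,\eta]$.
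\item \emph{High}, with the remaining probability, which is at least $\delta$. Here $T$ is uniform on $[1-\delta,1]$, and all insiders exert $T$.
\end{itemize}
The density of $T$ is at most $1/\delta$, and it equals $1/2$ on $[\delta,\eta]$. Only two kinds of recommendations fail to reveal that $T=s\le v_i$.

\smallskip\noindent
{\em An agent in $J$ is told $s\in[\delta,\eta]$.} His posterior probability of the low phase is
\[
\frac{1/2}{1/2+\omega/(8s)}\ge\frac{4s}{4s+1}\ge3s,
\]
which gives (P1). For $b>s$, \eqref{eq:Z} and $s\le\eta$ imply $\Pr[Z\le b]\le(b-s)/(1-\delta-s)$. The left side of (P2) is therefore at most
\[
(1+\delta)(1-3s)\,\frac{b-s}{1-\delta-s}\le b-s ,
\]
because $(1+\delta)(1-3s)\le1+\delta-3s\le1-\delta-s$ for $s\ge\delta$.

\smallskip\noindent
{\em An outsider is told $0$.} Condition (P1) is trivial. Since $v_i\le1$, it suffices to show that $\Pr[T\le b\mid e_i=0]\le b$ for $b\le1$. Note that $\Pr[e_i=0]\ge1-\pi_i\ge1/2$.

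For $b\le\eta$, the claim follows from $\Pr[T\le b]\le b/2$. For $\eta\le b\le1-\delta$, we have
\[
\Pr[T\le b,\ e_i=0]\le
\begin{cases}
\eta/2+(b-\eta)&\text{in case (i)},\\
\eta/2+(1-\pi_i)(b-\eta)&\text{in case (ii)},
\end{cases}
\]
and each bound is at most $(1-\pi_i)b$. For $b\ge1-\delta$, the high phase alone gives $\Pr[T>b,\ e_i=0]\ge1-b$.
\end{proof}

\subsection{Completing the proof}\label{sec:complete}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:main}]
Let $\eta=\min\{\eps/6,1/12\}$, and use Lemma~\ref{lem:exact} with $\gamma=\eta$ and $\beta=\delta$. The number $d$ of decoys is then independent of $c$ and $n$. Let $J$ consist of all insiders with valuation at most $(1+\delta)\tau$. Let $P_\ell$ consist of the $\lceil2k/\eta\rceil$ outsiders in $G_\ell$ with the highest valuations. By Lemma~\ref{lem:order}, for small $c$ the following hold with probability tending to $1$:
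\begin{itemize}[itemsep=0pt]
\item $|\tau/t-1|\le\eta$, $\ |J|\ge(1-\eta)k$, and $v_{k-d}\le2\tau$;
\item valuations are at least $(1-\delta)\tau$ in $P_1$, and at least $(\rho-\eta)\tau$ in $P_2$.
\end{itemize}
If any of these fails, the advisor runs only the duel round.

Otherwise, draw $(X,Y)$ from the target law, independently of the valuations. Write $X=q(U)$, where $q$ is its quantile function and $U$ is uniform. By \eqref{eq:L}, $X\ge U$. Define
\[
X'=(1-\eta)\max\{X-2\eta,\,U\}+\eta U,\qquad Z=\eta+\omega X' .
\]
Since $U\le X'\le1$, the variable $Z$ lies in $[\eta,1-\delta]$ and satisfies \eqref{eq:Z}. As a function of $U$ it increases at rate at least $\omega\eta\ge\delta$, so its density is at most $1/\delta$. Moreover, $|Z-X|\le4\eta$ and $Z\le\max\{X-2\eta,U\}+\eta$.

Let $j=\lfloor Y|J|\rfloor\,\I[Z\le\rho-\eta]$. Form $B$ from $j$ uniformly chosen members of $P_2$ and $|J|-j$ uniformly chosen members of $P_1$. All members of $B$ have valuation at least $Z\tau$, and each outsider is chosen with probability at most $\eta/2$. Lemmas~\ref{lem:swap} and~\ref{lem:exact} now give an advised equilibrium in which all selected agents exert $T$.

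With probability at least $1-5\eta-o(1)$, the main phase of the plan round is played and $U\notin(\rho-2\eta,\rho]$. On this event, $|T/t-X|=|Z\tau/t-X|\le5\eta$. If $Y>0$, then $U\le X\le\rho$, so $U\le\rho-2\eta$ and $Z\le\rho-\eta$. Hence $j=\lfloor Y|J|\rfloor$ whether or not $Y>0$. Group $G_2$ receives between $j$ and $j+k-|J|$ seats, so $|\Pi-Y|\le\eta+1/k$. The two laws are therefore $6\eta$-close for large $n$, uniformly in the target law.
\end{proof}

\section{Proof of Theorem~\ref{thm:blind}: advisors who do not observe valuations}

\begin{proof}[Proof of Part 1]
The number of weak agents selected roughly equals the number of strong agents rejected. We find a weight on cutoffs under which the first count is at least twice the second, up to $o(n)$. This forces both counts to be small.

\smallskip\noindent
{\em Constants.} Let $\bar p$ bound both densities. Since $c<1-\alpha$, we have $F_2(t)\ge F_1(t)>0$. By regularity, there are $\underline p,\zeta_0>0$ such that each group with $F_\ell(t)<1$ satisfies
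\begin{equation}\label{eq:chord}
F_\ell(u)-F_\ell(v)\ge\underline p\,(u-v)\qquad\text{for all } u\in[t,t+\zeta_0] \text{ and } v\in[0,u].
\end{equation}
Fix an integer $K\ge2(\bar p+1/t)/\underline p$. Take $u=t+\zeta$ with $0<\zeta\le\zeta_0$, and let $\phi(b)=(u-b)_+^K$. Let $L$ count the selected agents with $v_i\le u$, and let $H$ count the rejected agents with $v_i>u$. We claim that
\begin{equation}\label{eq:half}
\E[\phi(T)H]\le\tfrac12\E[\phi(T)L]+o(n).
\end{equation}

\noindent
{\em One agent.} Agents in a group with $F_\ell(t)=1$ do not contribute to $H$. Fix any other agent $i\in G_\ell$ and condition on $\xi_i$. Because the advisor is blind, the $k$-th highest opposing effort $C$ is independent of $v_i$. The optimal payoff of valuation $v$ is
\[
W(v)=\max_{b\ge0}\,\{v\Pr[C\le b]-b\}.
\]
The function $W$ is convex with $W(0)=0$. For almost every $v$ in the support, the equilibrium winning probability is $W'(v)$.

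Let $s_0$ attain the maximum at $v=u$. Put $D=W(u)$ and $y_0=\Pr[C>s_0]$, so that $u-s_0=D+uy_0$. Comparing the optimality conditions at $v$ and $u$ gives two facts. Valuations $v<u$ exert at most $s_0$, and valuations $v>u$ lose with probability $y(v):=1-W'(v)\le y_0$.

If $i$ is selected with $v_i<u$, then $T\le s_0$. Since $W'$ is nonnegative and nondecreasing, \eqref{eq:chord} shows that his contribution to $\E[\phi(T)L]$ is at least
\begin{equation}\label{eq:low}
\phi(s_0)\int_0^uW'\,dF_\ell\ \ge\ \underline p\,D\,\phi(s_0).
\end{equation}

We next bound his contribution to $\E[\phi(T)H]$, which is zero unless $y_0>0$. If he is rejected, then $T=C$, and valuation $v$ is rejected on the top $y(v)$ fraction of the distribution of $C$. The quantile function $q$ of $C$ satisfies $uz-q(z)\le D$ for all $z\in(0,1)$. Valuation $v>u$ therefore contributes at most
\[
\int_0^{y(v)}(D+uz)^K\,dz\le y(v)\,\bar\phi,
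\]
where
\[
\bar\phi:=\frac1{y_0}\int_0^{y_0}(D+uz)^K\,dz\le\min\left\{u^K,\ \frac{(D+uy_0)\,\phi(s_0)}{(K+1)\,uy_0}\right\}.
\]
By Lemma~\ref{lem:dev}(a) and blindness, $\Pr[C>u]\le\eps_n(u)$. Hence, for $V>u$,
\[
\int_u^Vy(v)\,dv=V-u-W(V)+D\le D+V\eps_n(u).
\]
Letting $V\to\infty$ slowly with $n$ gives $\int_u^\infty y\,dF_\ell\le\min\{y_0,\bar pD\}+o(1)$, uniformly in $i$ and $\xi_i$. His contribution is thus at most
\[
\min\{y_0,\bar pD\}\,\bar\phi+o(1)\le\frac{\bar p+1/u}{K+1}\,D\,\phi(s_0)+o(1).
\]
By the choice of $K$, this is at most half of the right side of \eqref{eq:low}, plus $o(1)$. Averaging over $\xi_i$ and summing over $i$ proves \eqref{eq:half}.

\smallskip\noindent
{\em Counting seats.} Almost surely $L-H=k-N_u$, and $\E|k-N_u|\le\bar p\zeta n+\sqrt n$. Together with \eqref{eq:half}, this gives $\E[\phi(T)L]\le2u^K\bar p\zeta n+o(n)$. The agents counted by $L$ have valuations in $[T,u]$. By the Glivenko--Cantelli theorem, $L/n\le\bar p\,(u-T)_+$ up to a bounded error that vanishes in probability. Therefore
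\[
\limsup_{n\to\infty}\E\bigl[(L/n)^{K+1}\bigr]\le2\bar p^{K+1}u^K\zeta .
\]
Since $K$ does not depend on $\zeta$, letting $\zeta\to0$ shows that the expected number of selected agents with $v_i\le t$ is $o(n)$. The result follows because $|S|=k$ and $\E|N_t-k|=o(n)$.
\end{proof}

\begin{proof}[Proof of Part 2]
Let $x_i(v)$ and $W_i(v)$ be the winning probability and expected payoff of agent $i$ with valuation $v$. Truthful reporting gives the envelope formula $W_i(z)=\int_0^zx_i(v)\,dv$ \cite{Myerson}. Since $p_\ell$ is nonincreasing, there is a measure $\nu_\ell$ on its support with $p_\ell(v)=\nu_\ell([v,\infty))$ almost everywhere. Thus $\Pr[i\in S]=\int W_i\,d\nu_\ell$ for $i\in G_\ell$. Lemma~\ref{lem:dev}(c) and Fatou's lemma give
\[
\liminf_{n\to\infty}\frac{\E|S\cap G_\ell|}{|G_\ell|}\ge\int(z-t)_+\,d\nu_\ell(z)=1-F_\ell(t).
\]
By \eqref{eq:t}, these two lower bounds account for all $cn$ seats. Both selection rates therefore converge to their lower bounds.
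\end{proof}

\section{Omitted details from Sections~\ref{sec:results} and~\ref{sec:analysis}}\label{sec:omitted}

\begin{proof}[Proof of Corollary~\ref{cor:metrics}]
Every law in $\mathcal L_\rho$ has $\Pr[Y>0]\le\Pr[X\le\rho]\le\rho$. Hence $\E[\psi(Y)]$ and $\E[Y]$ lie in $[0,\rho]$. For $x\le\rho$ and uniform $U$, the pair $(U,\alpha\I[U\le x])$ has $\E[\psi(Y)]=x$, and the pair $(U,\I[U\le x])$ has $\E[Y]=x$. The first two claims follow from Theorem~\ref{thm:main} and the uniform continuity of $\psi$.

Now let $\bar v<\infty$ be the top of the support of $p_1$, so that $t\to\bar v$ as $c\to0$. Lemma~\ref{lem:dev}(a) gives $\RV\le\bar v(1-(1-\rho)\sigma)$. Also $\RV\ge\E[T]$, and $\E[X]\ge1/2$ on $\mathcal L_\rho$. Conversely, take $Y=\I[U\le x]$. The choice $X=U$ has mean $1/2$, and the choice $X=1-(1-\rho)Y$ has mean $1-(1-\rho)x$. Both laws, and all their mixtures, lie in $\mathcal L_\rho$. The corresponding equilibria have $\RV=\E[T]$ and $T\le\bar v$, which completes the proof.
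\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
In each part, $\tau\to t$ in probability. The stated properties of the profile hold with probability tending to $1$, as does $v_{k-d}\le2\tau$. On the remaining profiles, the advisor runs only the duel round.

\smallskip\noindent
{\em Part 1.} Here $t=\rho_c>\rho$, so all members of $G_2$ are outsiders. Let $\eta=\rho/12$, and let $Z$ be uniform on $[\eta,1-\delta]$. For some constant $\theta\in(0,c)$, each of the following sets has at least $\theta n$ members:
\begin{itemize}[itemsep=0pt]
\item the insiders with $v_i\le(1+\delta)\tau$;
\item the outsiders in $G_1$ with $v_i\ge(1-\delta)\tau$;
\item the members of $G_2$ with $v_i\ge\rho\tau/2$.
\end{itemize}
Take $J$ of size $\lfloor\eta\theta n/2\rfloor$ in the first set. Draw $B$ uniformly from the third set if $Z\le\rho/2$, and from the second otherwise. Apply Lemma~\ref{lem:swap} in case (i), and Lemma~\ref{lem:exact} with $\gamma=1/2$. With probability $(\rho/2-\eta)/2-o(1)$, we have $\Pi=|J|/k$, which tends to $\eta\theta/(2c)\in(0,1)$.

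\smallskip\noindent
{\em Part 2.} Here $t=0.8$, and we work in units of $\tau$. Insiders have valuations at most $1.26$, and all but $o(k)$ of them belong to $G_1$. The set $P$ of outsiders in $G_2$ with valuation at least $0.8$ has size $(1+o(1))k$. Consider the following plan, in which agents who are not mentioned exert $0$.
\begin{itemize}[itemsep=1pt]
\item \emph{Low.} $T$ has density $0.73$ on $[0.001,0.38]$, and all insiders exert $T$.
\item \emph{Main}, with probability $0.51$. Here $T$ is uniform on $[0.79,0.8]$. A uniformly random set of $\lfloor|I|/2\rfloor$ insiders is displaced. The other insiders exert $T$, as do $\lfloor|I|/2\rfloor$ uniformly random members of $P$. Displaced insiders exert independent efforts with density proportional to
\[
f(s)=0.73\,\frac{0.79-s}{0.47+s}\qquad\text{on }[0.001,0.38].
\]
\item \emph{High}, with the remaining probability, which exceeds $0.21$. Here $T$ is uniform on $[0.99,1]$, and all insiders exert $T$.
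\end{itemize}
Each insider is displaced with probability at most $0.255$, whereas
\[
\int f=0.73\left(1.26\ln\frac{0.85}{0.471}-0.379\right)>0.26 .
\]
An insider who is told $s\le0.38$ therefore assigns probability at most $f(s)/(f(s)+0.73)=(0.79-s)/1.26$ to the main phase. This gives (P2), since $T\ge0.79$ in that phase. It also gives (P1), since $(0.47+s)/1.26\ge s$.

Each outsider is told $0$ with probability at least $1-0.51^2>0.73$. Hence $\Pr[T\le b\mid e_i=0]\le b$ for $b<0.79$. For $b\in[0.79,1]$, the same bound holds because the high phase gives $\Pr[T>b,\ e_i=0]\ge1-b$. All other recommendations reveal that $T=s\le v_i$. So this is a $0.001$-plan, and $\Pi=1/2+o(1)$ in its main phase. Lemma~\ref{lem:exact} with $\gamma=0.01$ gives $\rR\ge0.99\cdot0.51-o(1)>1/2$.

\smallskip\noindent
{\em Part 3.} Here $t=1-c$. By Lemma~\ref{lem:dev}(c), a valuation $v>t$ wins with probability at least $1-t/v-o(1)\ge v-t-o(1)$. Integrating over $v\in[t,1]$ gives $\sigma\ge\alpha c/2-o(1)$.

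For the upper bound, we may assume that $c$ is small in terms of $\alpha$. Set $\delta=5c/(1-\alpha)$ and $\eta=e^8\delta\le1/12$. All valuations are at most $(1+\delta)\tau$, and at least $2k$ outsiders in $G_1$ have valuations at least $(1-\delta)\tau$. Take $J=I$, and let $Z$ be uniform on $[\eta,1-\delta]$. Draw $B$ uniformly from those outsiders, independently of $Z$. Apply Lemma~\ref{lem:swap} in case (ii), and Lemma~\ref{lem:exact} with $\gamma=c$. In the main phase $G_2$ receives at most $d+1$ seats, so $\sigma\le c+\eta+\delta+o(1)\le C_\alpha c$.
\end{proof}

\begin{remark}[\bf The tail assumption cannot be dropped]
Take $\rho=1$ and the Pareto density $p_1(v)=2/v^3$ on $[1,\infty)$. At every $c$, Lemma~\ref{lem:dev}(c) gives $\sigma\ge\alpha\,\E[1-t/v\mid v>t]-o(1)=\alpha/3-o(1)$. Shares near $0$ are then unattainable.
\end{remark}

\section{Conclusion, limitations, and future work}

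In highly selective contests with thin-tailed valuations, an advisor who observes valuations can bring the representation ratio arbitrarily close to any value in $[0,\rho]$, and to no other value. The effect works in both directions: advice can help an excluded group, and it can create a disparity between identical groups. In both cases the selection rule remains neutral and all beliefs are correct.

The results have several limitations. The optimal ratio $\rho$ is an expectation. By Theorem~\ref{thm:main}, the disadvantaged group still receives almost no seats with probability at least about $1-\rho$. Our advisor observes valuations exactly and reaches every candidate. We show that following its advice is an equilibrium, but not that it is the only one. We have not optimized constants, and the population sizes required by our proofs are very large.

Three questions remain open: the exact attainable set at fixed $c$ or for heavy tails, the extension to heterogeneous initial abilities, and the power of an advisor who relies on reports when the density is not monotone.

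\begin{thebibliography}{99}\small
\bibitem{AB} M.~\c{S}. Ahunbay and M.~Bichler. On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions. In \emph{SODA}, 2025. arXiv:2401.01185.
\bibitem{BBM} D.~Bergemann, B.~Brooks, and S.~Morris. First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica}, 85(1), 2017.
\bibitem{BM} D.~Bergemann and S.~Morris. Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics}, 11(2), 2016.
\bibitem{CHSV} L.~E. Celis, L.~Huang, M.~Sohoni, and N.~K. Vishnoi. Strategic costs of perceived bias in fair selection. arXiv:2510.20606, 2025.
\bibitem{Chen} Z.~Chen. Information disclosure in contests: Private versus public signals. Working paper, 2019.
\bibitem{EGG} E.~Elkind, A.~Ghosh, and P.~Goldberg. Contests to incentivize a target group. arXiv:2204.14051, 2022.
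\bibitem{EGL} V.~Emelianov, N.~Gast, and P.~Loiseau. Fairness in selection problems with strategic candidates. In \emph{EC}, 2022.
\bibitem{FLN} M.~Feldman, B.~Lucier, and N.~Nisan. Correlated and coarse equilibria of single-item auctions. In \emph{WINE}, 2016. arXiv:1601.07702.
\bibitem{HR} A.~L. Hillman and J.~G. Riley. Politically contestable rents and transfers. \emph{Economics and Politics}, 1(1), 1989.
\bibitem{KG} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6), 2011.
\bibitem{KZZ} Z.~Kuang, H.~Zhao, and J.~Zheng. Information design in simultaneous all-pay auction contests. Working paper, 2019.
\bibitem{Myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
\bibitem{OS} W.~Olszewski and R.~Siegel. Large contests. \emph{Econometrica}, 84(2):835--854, 2016.
\bibitem{Pavlov} G.~Pavlov. Correlated equilibria and communication equilibria in all-pay auctions. \emph{Review of Economic Design}, 2023. doi:10.1007/s10058-023-00333-x.
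\end{thebibliography}

\end{document}
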